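# Extremal index sets for minimum norm interpolation in the $\ell_1(\mathbb N)$ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality method of Cheng and Xu reduces minimum norm interpolation in $\ell_1(\mathbb N)$ with $m$ constraints to a finite system, with one unknown for each element of the extremal index set of a dual solution. We study the size of this set for interpolation by cosine series, with weights $n+b$, at $m$ nodes that are rational multiples of $\pi$. It never has more than $2^{16m+9}$ elements. For suitable nodes and a suitable $b$ depending on $m$, it has exactly $2^{m-1}$ elements throughout an open cone of data, and a single minimum norm interpolant uses all of them. The upper bound follows from an arithmetic theorem: a linear recurrence sequence of order $t$ whose characteristic roots are roots of unity has at most $256^t$ isolated integer zeros. Such a sequence can have $2^{t-2}$ isolated zeros or more, so this theorem is also sharp apart from the base of the exponential.

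*Keywords:* Minimum norm interpolation; extremal index set; sparsity; linear recurrence; roots of unity.

*Mathematics Subject Classification 2020:* 41A05, 46B45, 11B37

## 1. Introduction

Minimum norm interpolation in $\ell_1(\mathbb N)$ is an infinite-dimensional problem whose solutions are finitely supported, provided that the $m$ measurement sequences tend to zero. Cheng and Xu [6] turned this fact into a method. One solves a dual linear program, records the *extremal index set* on which the dual solution attains its supremum norm, and then solves a finite system in the corresponding $N$ unknowns. The method was extended to regularized learning in [7], and related representer theorems appear in [14, 15].

In [6, Remark 5.5], the number $N$ is named as one of the parameters that govern the cost of the method, and it is not estimated in terms of $m$. There is always a solution with at most $m$ nonzero components [14, 15], but this does not bound $N$. A general position hypothesis on the columns gives $N\le m$; see [13] for the analogous set in the lasso. Without any hypothesis there is no bound, as the single measurement $(1,\dots,1,0,0,\dots)$ shows. The question is therefore what happens for structured measurements.

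We consider point evaluations of a cosine series, or equivalently a Chebyshev series, with an increasing weight on the coefficients. This is a standard setting for weighted $\ell_1$ interpolation [1, 11]. For the weight $n+b$ the measurements are $(\cos(n\theta_j)/(n+b))_{n\ge1}$. The harmonic sequence in the example of [6] is the case $\theta_j=b=0$.

In this setting the extremal indices are zeros of two linear recurrence sequences. Schmidt [12] bounded the number of single points and arithmetic progressions that make up such a zero set in terms of the order alone. Amoroso and Viada [2] improved his bound to one that is doubly exponential in the order, and of the form $\exp(k^{O(1)})$ for $k$ distinct roots of bounded multiplicity. This gives $N\le\exp(m^{O(1)})$, the best estimate that we know how to obtain from earlier work. In the other direction, Bavencoffe and Bézivin [4] found nondegenerate recurrences with quadratically many zeros. Many zeros are not enough for our purpose, because the same indices must also be global maximizers.

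Our main result is that, for nodes that are rational multiples of $\pi$ and weights $n+b$ with $b\ge0$, the largest possible value of $N$ lies between $2^{m-1}$ and $2^{16m+9}$. The lower bound, in which $b$ depends on $m$, holds on an open cone of data. For these data the set of minimum norm interpolants has dimension $2^{m-1}-m$. Thus every finite reduction that keeps all the solutions by selecting coordinates, as that of [6] does, needs exponentially many unknowns.

For the upper bound we prove that a recurrence of order $t$ whose roots are roots of unity, of any multiplicities, has at most $256^t$ isolated zeros. For this class of recurrences and zeros, it removes one exponential from the bound of [2]. It may also be compared with Evertse's bound $(t+1)^{3(t+1)^2}$ for the nondegenerate solutions of one fixed linear equation in $t$ roots of unity [8].

Section 2 states the problem and recalls the duality that we need. In Sec. 3 we construct large extremal index sets. Section 4 treats a counting problem in cyclotomic fields, from which we derive the upper bounds in Sec. 5. An instance with four nodes is worked out in Sec. 6.

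## 2. The Weighted Interpolation Problem

In this section, we fix the notation and describe the solution set in terms of a dual solution.

Write $\mathbb N:=\{1,2,\dots\}$. Let $\mathbf a_1,\dots,\mathbf a_m$ be linearly independent real sequences in $c_0$, let $\mathscr A$ be their span, and let $\mathbf y\in\mathbb R^m$ be nonzero. The interpolation problem is
$$
\min\{\|\mathbf x\|_1:\ \mathbf x\in\ell_1(\mathbb N),\ \langle\mathbf a_j,\mathbf x\rangle=y_j,\ 1\le j\le m\}. \tag{2.1}
$$
A *dual solution* is a sequence $\mathbf a=\sum_jc_j\mathbf a_j$ that maximizes $\sum_jc_jy_j$ subject to $\|\mathbf a\|_\infty=1$. Both extreme values are attained, and they are equal [6, Propositions 2.1, 3.3 and 3.5]. For a unit vector $\mathbf a\in c_0$, the extremal index set is the finite set
$$
\mathscr N(\mathbf a):=\{n\in\mathbb N:|a_n|=1\}.
$$
We use [6, Lemmas 5.1 and 5.2] in the following form.

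**Lemma 2.1.** *Let $\mathbf x$ satisfy the constraints of (2.1), and let $\mathbf a\in\mathscr A$ have norm one. Then $\mathbf x$ is a solution and $\mathbf a$ is a dual solution if and only if $\mathbf x$ vanishes off $\mathscr N(\mathbf a)$ and $a_nx_n\ge0$ for all $n$.*

**Proof.** We have $\sum_jc_jy_j=\langle\mathbf a,\mathbf x\rangle\le\|\mathbf x\|_1$. Each of the two conditions is equivalent to equality here. □

The solution set is therefore a polytope. As usual in linear programming, a solution is a vertex of it exactly when the columns $(a_{j,n})_{j=1}^m$ indexed by its support are linearly independent. In particular, a vertex is determined by its support, which has at most $m$ elements.

Now let $w$ be a real polynomial of degree $r\ge1$ that is positive on $\mathbb N$, and let $\theta_1,\dots,\theta_m\in[0,\pi]$ be distinct nodes. We seek $f(\theta)=\sum_{n\ge1}f_n\cos n\theta$ with $f(\theta_j)=y_j$ for which $\sum_nw(n)|f_n|$ is least. With $x_n:=w(n)f_n$, this is (2.1) for
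$$
\mathbf a_j:=\left(\frac{\cos n\theta_j}{w(n)}\right)_{n=1}^\infty,\qquad 1\le j\le m. \tag{2.2}
$$
These sequences are linearly independent, since geometric sequences with distinct nonzero ratios are. We call a node *rational* if it belongs to $\pi\mathbb Q$.

**Remark 2.2.** The location of the extremal indices cannot be bounded in terms of $m$. Take $w(n)=n$ and the nodes $0$ and $\pi/q$, where $q\in\mathbb N$. The sequence $u_n:=(1-\cos(n\pi/q))/n$ satisfies $u_q=2/q$ and $0\le u_n\le\pi^2n/(2q^2)$. All its maximizers are therefore at least $4q/\pi^2$. Hence the truncation index $k_0$ of [6, Sec. 4] is unbounded already for two rational nodes, and it cannot be used to bound $N$ uniformly.

## 3. Large Extremal Index Sets

In this section, we construct a dual solution whose extremal indices are parametrized by the vertices of a cube. Encoding binary vectors in the index of a recurrence by the Chinese remainder theorem is a known device; see Blondel and Portier [5]. Here we arrange that a cosine sum touches a linear function at the encoded indices and stays below it at all other positive integers.

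Let $m\ge2$ and $d:=m-1$. Choose pairwise coprime integers $p_1,\dots,p_d\ge5$, one of them even, such that
$$
\sum_{i=1}^d\frac1{p_i}<\frac12. \tag{3.1}
$$
For example, take the least power of $2$ exceeding $2m$ and the first $d-1$ primes exceeding $2m$. These numbers are $O(m\log m)$. Put
$$
M:=\prod_{i=1}^dp_i,\qquad M_i:=\frac M{p_i},\qquad \delta_i:=1-\cos\frac{2\pi}{p_i},\qquad b:=\frac M8\sum_{i=1}^dp_i.
$$
Let $h_i$ be the integer with $0<h_i<p_i/2$ and $h_iM_i\equiv\pm1\pmod{p_i}$. We use the weight and the nodes
$$
w(n):=n+b,\qquad \theta_i:=\frac{2\pi h_i}{p_i}\quad(1\le i\le d),\qquad \theta_m:=0. \tag{3.2}
$$
The nodes are distinct, since the reduced fractions $h_i/p_i$ have distinct denominators. For $k\in\mathbb Z$ define
$$
G(k):=\sum_{i=1}^dM_i\,\frac{1-\cos k\theta_i}{\delta_i}.
$$

**Lemma 3.1.** *We have $0\le G\le2b$. If $k<M/2$, then $G(k)\ge k$, with equality exactly at the $2^d$ distinct integers*
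$$
k_\epsilon:=\sum_{i=1}^d\epsilon_iM_i,\qquad \epsilon\in\{0,1\}^d,
$$
*all of which lie in $[0,M/2)$.*

**Proof.** Given $k$, define integers $\kappa_i\in(-p_i/2,p_i/2]$ by $k\equiv\kappa_iM_i\pmod{p_i}$. Then
$$
k\equiv\sum_i\kappa_iM_i\pmod M,\qquad G(k)=\sum_iM_i\,\frac{\sin^2(\pi\kappa_i/p_i)}{\sin^2(\pi/p_i)}.
$$
Recall that $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. The $i$th quotient is thus at most $p_i^2/4$, which gives $0\le G\le2b$.

If $|\kappa_i|\le1$, this quotient equals $|\kappa_i|$. If $|\kappa_i|=2$, it equals $4\cos^2(\pi/p_i)>2$. If $|\kappa_i|\ge3$, it is at least $4\kappa_i^2/\pi^2>|\kappa_i|$.

For $k<0$ we have $G(k)\ge0>k$. For $0\le k<M/2$, the integer $k$ is the unique element of least absolute value in its class modulo $M$. Hence
$$
G(k)\ge\sum_i|\kappa_i|M_i\ge\Big|\sum_i\kappa_iM_i\Big|\ge k.
$$
Equality throughout forces $|\kappa_i|\le1$ and $\sum_i\kappa_iM_i=k=\sum_i|\kappa_i|M_i$. Then every $\kappa_i$ is $0$ or $1$, and $k$ is one of the $k_\epsilon$.

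Conversely, $0\le k_\epsilon<M/2$ by (3.1), and for $k=k_\epsilon$ we have $\kappa_i=\epsilon_i$. This shows both that $G(k_\epsilon)=k_\epsilon$ and that the $k_\epsilon$ are distinct. □

Since $M$ is even, the numbers $n_\epsilon:=M/2-k_\epsilon$ are positive integers. Put $\chi_i:=(-1)^{h_iM_i}$. Then
$$
\cos\big((M/2-n)\theta_i\big)=\chi_i\cos n\theta_i,\qquad \cos n_\epsilon\theta_i=\chi_i(1-\delta_i\epsilon_i). \tag{3.3}
$$
Let $\mathscr C\subset\mathbb R^m$ be the open cone of data of the form
$$
y_m>0,\qquad y_i=\chi_i(1-\delta_i\tau_i)\,y_m\quad(1\le i\le d),\qquad \tau\in(0,1)^d. \tag{3.4}
$$

**Theorem 3.2.** *Consider the measurements (2.2) with the weight and nodes (3.2). For every $\mathbf y\in\mathscr C$, the dual solution is unique and its extremal index set has exactly $2^{m-1}$ elements. The solution set of (2.1) has dimension $2^{m-1}-m$, and it contains a vector whose support is the whole extremal index set.*

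*For all $\mathbf y$ in a nonempty open subcone of $\mathscr C$, the solution set has at least $2^{(m-1)(m-2)/2}/(m-1)!$ vertices.*

**Proof.** We first exhibit the dual solution. Define
$$
a'_n:=\frac{b+M/2-G(M/2-n)}{n+b},\qquad n\in\mathbb N. \tag{3.5}
$$
By (3.3), $\mathbf a'\in\mathscr A$. By Lemma 3.1, the numerator is at least $M/2-b>-(n+b)$. It is at most $n+b$, with equality exactly at the $n_\epsilon$. Thus $\|\mathbf a'\|_\infty=1$, the set $\mathscr N(\mathbf a')$ consists of the $n_\epsilon$, and $\mathbf a'$ equals $1$ there.

We next find the solutions. Write a nonnegative vector supported in $\mathscr N(\mathbf a')$ as
$$
x_{n_\epsilon}=y_m(n_\epsilon+b)\,\nu_\epsilon,\qquad \nu_\epsilon\ge0.
$$
By (3.3) and (3.4), it satisfies the constraints exactly when
$$
\sum_\epsilon\nu_\epsilon=1,\qquad \sum_\epsilon\nu_\epsilon\,\epsilon=\tau. \tag{3.6}
$$
These $m$ equations are independent, and they have the strictly positive solution $\nu_\epsilon=\prod_i\tau_i^{\epsilon_i}(1-\tau_i)^{1-\epsilon_i}$. By Lemma 2.1, $\mathbf a'$ is a dual solution, and the solutions of (2.1) correspond to the nonnegative solutions of (3.6). The claims about the dimension and the support follow.

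By the same lemma, every dual solution equals $1$ at each $n_\epsilon$. The columns with these indices span $\mathbb R^m$ by (3.3), so the dual solution is unique.

Finally, we count vertices. For each $d\times d$ upper triangular matrix with entries in $\{0,1\}$ and unit diagonal, take the simplex whose vertices are the origin and the columns of the matrix. These are $2^{d(d-1)/2}$ distinct simplices in $[0,1]^d$, each of volume $1/d!$. By averaging, some point $\tau$ is interior to at least $2^{d(d-1)/2}/d!$ of them, and so are all nearby points. The barycentric coordinates of $\tau$ in such a simplex give a nonnegative solution of (3.6) with independent columns on its support. Distinct simplices give distinct supports, and hence distinct vertices. □

**Remark 3.3.** The large shift $b$ can be replaced by a geometric factor, which is the other type of sequence in the example of [6]. Choose $\lambda\in(0,1)$ with $2b(1-\lambda)\le1$, and use the $2m+1$ measurements
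$$
(\lambda^n),\qquad \Big(\frac{\cos n\theta_j}{n}\Big),\qquad \Big(\frac{\lambda^n\cos n\theta_j}{n}\Big),\qquad 1\le j\le m.
$$
Put $H(n):=n-M/2+G(M/2-n)$. The sequence $u_n:=1-(1-\lambda^n)H(n)/n$ lies in their span. Since $0\le H(n)\le n+2b$ and $1-\lambda^n\le n(1-\lambda)$, we have $-1<u_n\le1$, with equality exactly at the $n_\epsilon$. By Lemma 2.1, the indicator of these $2^{m-1}$ indices is a minimum norm interpolant of its own measurements. Every dual solution for these data therefore has at least $2^{m-1}$ extremal indices.

## 4. A Counting Problem in Cyclotomic Fields

In this section, we prepare for the upper bound. Its proof will pass from a cyclotomic field to a smaller one by fixing the index modulo a prime $p$. Since $p$ may be arbitrarily large, we need to know that only a few residue classes matter. The notation of Sec. 3 is no longer in force.

Let $\mu_D$ be the group of $D$th roots of unity, and let $K_D:=\mathbb Q(\mu_D)$. For a prime $p$,
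$$
[K_{Dp}:K_D]=\begin{cases}p,&p\mid D,\\ p-1,&p\nmid D.\end{cases} \tag{4.1}
$$
We begin with a version of Mann's theorem [10].

**Lemma 4.1.** *Suppose that every prime not exceeding $t$ divides $D$. Let $g_1,\dots,g_t\in K_D$, and let $\xi_1,\dots,\xi_t$ be roots of unity with $\sum_jg_j\xi_j=0$. Then, for each coset of $\mu_D$, the terms with $\xi_j$ in that coset add up to zero.*

**Proof.** Choose a multiple $M$ of $D$ with all $\xi_j\in\mu_M$. We use induction on $M$, the case $M=D$ being trivial. Let $p$ be a prime factor of $M/D$, and put $E:=M/p$.

If $p\mid E$, then by (4.1) representatives of the $p$ cosets of $\mu_E$ in $\mu_M$ form a basis of $K_M$ over $K_E$. If $p\nmid E$, then $p>t$, and the elements of $\mu_p$ represent the cosets. By (4.1), the only linear relations among them over $K_E$ are the multiples of their sum. Hence any $t$ of them are independent.

In both cases the subsum over each coset of $\mu_E$ vanishes. Divide each subsum by a representative of its coset, and apply the induction hypothesis. □

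For the rest of this section, let $K\subset\mathbb C$ be a field, let $p$ be a prime, and let $\eta$ be a root of unity with $\eta^p\in K$. Put
$$
L:=K(\eta),\qquad \Sigma:=\operatorname{Gal}(L/K),\qquad \phi:=|\Sigma|.
$$
The map $\iota:L\to\mathbb C^\Sigma$ given by $\iota(u):=(\sigma(u))_{\sigma\in\Sigma}$ is $K$-linear. It takes $K$-independent elements to $\mathbb C$-independent vectors, because the discriminant of a basis of $L/K$ is nonzero.

The next lemma is an instance of the rescaling principle of Barthe [3] and Forster [9]. The Galois action supplies the hypothesis that this principle needs.

**Lemma 4.2.** *Let $U\subset L$ be a $K$-subspace of dimension $\rho\ge1$, and let $\varepsilon>0$. There is a positive diagonal matrix $W$ such that the orthogonal projection $\Pi$ onto the complex span of $W\iota(U)$ satisfies $\Pi_{\sigma\sigma}\le\rho/\phi+\varepsilon$ for all $\sigma\in\Sigma$.*

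**Proof.** Let $Y$ be the $\phi\times\rho$ matrix whose columns are the images under $\iota$ of a basis of $U$. For $x\in\mathbb R^\Sigma$, put $W_x:=\operatorname{diag}(e^{x_\sigma/2})$ and
$$
\Psi(x):=\log\det(Y^*W_x^2Y)-\frac\rho\phi\sum_\sigma x_\sigma.
$$
We first show that $\Psi$ is bounded below. Choose a set $I$ of $\rho$ rows with $\det Y_I\ne0$. For each $\gamma\in\Sigma$ we have $\det Y_{\gamma I}=\pm\gamma(\det Y_I)\ne0$. Each $\sigma$ belongs to $\gamma I$ for exactly $\rho$ of the $\phi$ choices of $\gamma$. For every $x$ there is therefore a $\gamma$ with
$$
\sum_{\sigma\in\gamma I}x_\sigma\ge\frac\rho\phi\sum_\sigma x_\sigma.
$$
Keeping only this term in the Cauchy–Binet formula, we get $\Psi(x)\ge\min_\gamma\log|\det Y_{\gamma I}|^2$.

Consequently $\Psi(x)+\varepsilon(1+\|x\|_2^2)^{1/2}$ attains its minimum. At a minimizer, all partial derivatives of $\Psi$ are at most $\varepsilon$ in absolute value. For $W=W_x$ we have $\Pi=WY(Y^*W^2Y)^{-1}Y^*W$, and differentiation gives $\partial\Psi/\partial x_\sigma=\Pi_{\sigma\sigma}-\rho/\phi$. □

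We can now count the residue classes. When $\phi$ is $p$ or $p-1$, the resulting bound is independent of $p$ and of the number of subspaces.

**Proposition 4.3.** *Let $\Lambda\subset\{0,\dots,p-1\}$, and let $U_l$, $l\in\Lambda$, be nonzero $K$-subspaces of $L$. For each $\rho\ge1$, there are at most $\rho^4p/\phi$ values of $s\in\{0,\dots,p-1\}$ for which the sum*
$$
V_s:=\sum_{l\in\Lambda}\eta^{ls}U_l
$$
*has dimension $\rho$ over $K$ and is not direct.*

**Proof.** Let $S$ be the set of these values. We may assume that it has an element $s_0$, and then $|\Lambda|\ge2$. Apply Lemma 4.2 to $U:=V_{s_0}$, obtaining $W$ and $\Pi$.

We first bound an average correlation. The matrix $Z:=\operatorname{diag}(\sigma(\eta))$ is unitary, commutes with $W$, and satisfies $\iota(\eta u)=Z\iota(u)$. For $g\in\mathbb Z$, let $h(g)$ be the squared Hilbert–Schmidt norm of $\Pi Z^g\Pi$. Then
$$
h(g)=\operatorname{tr}(\Pi Z^g\Pi Z^{-g})=\sum_{\sigma,\gamma\in\Sigma}|\Pi_{\sigma\gamma}|^2\left(\frac{\gamma(\eta)}{\sigma(\eta)}\right)^g.
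$$
For $\gamma\ne\sigma$, the last quotient is a $p$th root of unity different from $1$. Hence $h$ has period $p$, and
$$
\sum_{g=0}^{p-1}h(g)=p\sum_\sigma\Pi_{\sigma\sigma}^2\le p\phi\left(\frac\rho\phi+\varepsilon\right)^2. \tag{4.2}
$$

We next show that each $s\in S$ forces a large correlation. Fix, independently of $s$, a set $\Lambda'\subset\Lambda$ with $k:=\min\{|\Lambda|,\rho+1\}\ge2$ elements. For each $s\in S$ there are nonzero elements of the spaces $\eta^{ls}U_l$, one for each $l\in\Lambda'$, that are linearly dependent over $K$. If $k=\rho+1$, this holds because $\dim V_s=\rho$. Otherwise $\Lambda'=\Lambda$, and it holds because the sum is not direct.

Write these elements as $\eta^{l(s-s_0)}u_l$ with $u_l\in U$, and put
$$
v_l:=Z^{l(s-s_0)}\frac{W\iota(u_l)}{\|W\iota(u_l)\|_2}.
$$
The $v_l$ are linearly dependent unit vectors. Since $W\iota(u_l)$ lies in the range of $\Pi$,
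$$
|\langle v_l,v_{l'}\rangle|^2\le h\big((l-l')(s-s_0)\big).
$$
Their Gram matrix has trace $k$ and rank at most $k-1$, so its squared Hilbert–Schmidt norm is at least $k^2/(k-1)$. Subtracting the diagonal gives
$$
\frac k{k-1}\le\sum_{\substack{l,l'\in\Lambda'\\ l\ne l'}}h\big((l-l')(s-s_0)\big).
$$

Finally, we sum over $s\in S$. For fixed $l\ne l'$, the arguments of $h$ are distinct modulo $p$. By (4.2),
$$
|S|\le(k-1)^2\,p\phi\left(\frac\rho\phi+\varepsilon\right)^2.
$$
Since $k-1\le\rho$ and $\varepsilon$ is arbitrary, the result follows. □

## 5. Bound for the Extremal Index Set

In this section, we bound the number of isolated zeros of a recurrence whose roots are roots of unity, and then return to interpolation. To make an induction possible, we count a larger set. We separate the polynomial variable from the exponent, and we allow terms to be deleted.

A *form of length $t\ge1$* is a list $\mathcal F=((c_j,e_j,\zeta_j))_{j=1}^t$, where $c_j$ is a nonzero complex number, $e_j\ge0$ is an integer, and $\zeta_j$ is a root of unity. Repetitions are allowed. For $n\in\mathbb Z$ and $J\subset\{1,\dots,t\}$, put
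$$
P_{n,J}(X):=\sum_{j\in J}c_j\zeta_j^nX^{e_j}.
$$
We call $(n,J)$ a *witness* for a nonzero rational number $T$ if $P_{n,J}(T)=0$ and $P_{n,J}$ is not the zero polynomial. Let $R(\mathcal F)$ be the set of nonzero rationals that have a witness.

This set is unchanged if all $c_j$ are multiplied by a common nonzero number, or all $\zeta_j$ by a common root of unity. It is also unchanged if each $c_j$ is replaced by $c_j\zeta_j^s$ for a fixed integer $s$.

**Lemma 5.1.** *Suppose that $c_1,\dots,c_t$ span a space of dimension $\rho$ over a field $K\subset\mathbb C$. There are forms $\mathcal G_1,\dots,\mathcal G_\rho$, each of length at most $t-\rho+1$, with the following property. If $T$ has a witness $(n,J)$ such that $\zeta_j^n/\zeta_{j'}^n\in K$ for all $j,j'\in J$, then $T\in R(\mathcal G_i)$ for some $i$.*

**Proof.** Renumber so that $c_1,\dots,c_\rho$ is a basis, and write $c_j=\sum_{i=1}^\rho\gamma_{ij}c_i$ with $\gamma_{ij}\in K$. Let $\mathcal G_i$ consist of the triples $(\gamma_{ij},e_j,\zeta_j)$ with $\gamma_{ij}\ne0$. Among the indices $j\le\rho$ only $j=i$ occurs, so the length is between $1$ and $t-\rho+1$.

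Given the witness, put $\xi:=\zeta_{j_0}^n$ for some $j_0\in J$. Then
$$
\xi^{-1}P_{n,J}(X)=\sum_{i=1}^\rho c_i\Big(\sum_{j\in J}\gamma_{ij}\,\xi^{-1}\zeta_j^nX^{e_j}\Big).
$$
The inner polynomials belong to $K[X]$, so each of them vanishes at $T$. At least one of them is not the zero polynomial. □

**Proposition 5.2.** *Every form $\mathcal F$ of length $t$ satisfies $|R(\mathcal F)|\le256^{t-1}$.*

**Proof.** Fix $t_0\ge2$, and let $Q$ be the product of the primes not exceeding $t_0$. In view of the elementary estimate $Q\le4^{t_0-1}$, it suffices to prove that
$$
|R(\mathcal F)|\le Q\cdot64^{t-1}\qquad\text{for every form of length }t\le t_0. \tag{5.1}
$$
We use induction on $t$, keeping $Q$ fixed. For $t=1$ the set $R(\mathcal F)$ is empty. Let $t\ge2$.

*Step 1: The field of the coefficients.* We may assume that $\zeta_1=1$. Let $M$ be the least common multiple of $Q$ and the orders of the $\zeta_j$. If the $c_j$ span a space of dimension $\rho\ge2$ over $K_M$, then Lemma 5.1 applies to every witness, and the induction hypothesis gives
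$$
|R(\mathcal F)|\le\rho\,Q\cdot64^{t-\rho}\le Q\cdot64^{t-1}.
$$

Otherwise, let $D$ be the least integer with $Q\mid D\mid M$ such that, for some $s\in\mathbb Z$, the numbers $c_j\zeta_j^s$ span a one-dimensional space over $K_D$. By the invariance of $R(\mathcal F)$ noted above, we may assume that all $c_j$ belong to $K_D$. This does not affect the minimality of $D$.

Call a witness $(n,J)$ *reduced* if the $\zeta_j^n$, $j\in J$, lie in a single coset of $\mu_D$. Every $T\in R(\mathcal F)$ has a reduced witness. Indeed, split the polynomial of any witness according to these cosets. By Lemma 4.1 each part vanishes at $T$, and at least one part is not the zero polynomial.

*Step 2: The case $D=Q$.* Fix a nonempty $J$ and an index $j_0\in J$. The integers $n$ with $(\zeta_j/\zeta_{j_0})^n\in\mu_Q$ for all $j\in J$ form a subgroup $h\mathbb Z$, where $h\ge1$. For these $n$, the polynomial $\zeta_{j_0}^{-n}P_{n,J}$ depends only on $n$ modulo $hQ$. Thus the reduced witnesses give at most $2^tQ$ polynomials, up to scalar multiples.

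Each of them has at most $2(t-1)$ nonzero real roots, by Descartes' rule of signs applied to its real or imaginary part. Since $2^{t+1}(t-1)\le64^{t-1}$, we obtain (5.1).

*Step 3: Descent when $D>Q$.* Choose a prime $p\mid D/Q$ and a primitive $M$th root of unity $\zeta$. Put
$$
q:=M/D,\qquad \eta:=\zeta^q,\qquad K:=K_{D/p},\qquad L:=K_D=K(\eta).
$$
Then $\eta^p\in K$. Since $D/p$ is even, (4.1) shows that $\phi:=[L:K]$ satisfies $p/\phi\le3/2$.

Write $\zeta_j=\zeta^{l_j}$ with $l_1=0$. Not all $l_j$ are divisible by $p$, since otherwise $M/p$ would be a common multiple of $Q$ and the orders of the $\zeta_j$. Hence at least two of the blocks
$$
B_l:=\{j:l_j\equiv l\pmod p\},\qquad 0\le l<p,
$$
are nonempty. For each nonempty block, let $\mathcal F_l$ be the form consisting of the triples with $j\in B_l$, and let $U_l$ be the $K$-span of their coefficients.

For $0\le s<p$, put
$$
V_s:=\sum_l\eta^{ls}U_l=\operatorname{span}_K\{c_j\zeta_j^{sq}:1\le j\le t\},\qquad \rho_s:=\dim_KV_s.
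$$
The minimality of $D$ gives $\rho_s\ge2$ for every $s$.

Now let $T$ have a reduced witness $(n,J)$. If $J$ lies in a block $B_l$, then $T\in R(\mathcal F_l)$. Suppose instead that $J$ meets two blocks. As the witness is reduced,
$$
q\mid(l_j-l_{j'})n\qquad\text{for all }j,j'\in J,
$$
and one of these differences is prime to $p$. Hence $p^v\mid n$, where $p^v$ is the exact power of $p$ dividing $q$. We can therefore choose $s\in\{0,\dots,p-1\}$ such that $n':=n-sq$ is divisible by $p^{v+1}$.

For $j,j'\in J$, the integer $(l_j-l_{j'})n'$ is divisible by both $q$ and $p^{v+1}$, and so by $pq$. Thus
$$
\frac{\zeta_j^{n'}}{\zeta_{j'}^{n'}}\in K\quad(j,j'\in J),\qquad P_{n,J}(X)=\sum_{j\in J}\big(c_j\zeta_j^{sq}\big)\zeta_j^{n'}X^{e_j}. \tag{5.2}
$$

There are two cases.

- **The sum $V_s$ is direct.** Put $\xi:=\zeta_{j_0}^{n'}$ for some $j_0\in J$. By (5.2), $\xi^{-1}P_{n,J\cap B_l}(T)$ lies in $\eta^{ls}U_l$. These numbers add up to zero, so each is zero. At least one $P_{n,J\cap B_l}$ is not the zero polynomial, and again $T\in R(\mathcal F_l)$ for some $l$.
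- **The sum $V_s$ is not direct.** Apply Lemma 5.1 to the form $((c_j\zeta_j^{sq},e_j,\zeta_j))_j$ and its witness $(n',J)$. Then $T\in R(\mathcal G)$ for one of $\rho_s$ forms $\mathcal G$ of length at most $t-\rho_s+1$. These forms depend on $s$, but not on $T$.

*Step 4: Summation.* By Proposition 4.3, at most $\frac32\rho^4$ values of $s$ with $\rho_s=\rho$ fall under the second case. All the forms obtained in Step 3 have length less than $t$. The induction hypothesis gives
$$
|R(\mathcal F)|\le Q\sum_{B_l\ne\emptyset}64^{|B_l|-1}+Q\sum_{\rho=2}^t\frac32\rho^5\,64^{t-\rho}.
$$
There are at least two nonempty blocks, and $64^a+64^{a'}\le64^{a+a'}$ for $a,a'\ge1$. Hence the first sum is at most $2\cdot64^{t-2}$.

In the second sum, the first term is $\frac34\,64^{t-1}$, and the ratio of consecutive terms is at most $(3/2)^5/64<1/8$. Therefore
$$
|R(\mathcal F)|\le\Big(\frac1{32}+\frac67\Big)Q\cdot64^{t-1}<Q\cdot64^{t-1}.
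$$
This proves (5.1). □

We first record the arithmetic consequence. A recurrence of order $t$ whose characteristic roots are roots of unity has the form
$$
u(n)=\sum_ip_i(n)\,\zeta_i^n,\qquad \sum_i(1+\deg p_i)=t, \tag{5.3}
$$
with distinct roots of unity $\zeta_i$ and nonzero complex polynomials $p_i$. An integer zero is *isolated* if it belongs to no infinite arithmetic progression of zeros.

**Theorem 5.3.** *Let $t\ge3$. Every sequence (5.3) has at most $256^{t-1}+1$ isolated zeros. Some sequence (5.3) has a finite zero set with at least $2^{t-2}$ elements. The upper bound also holds for $t=1,2$.*

**Proof.** Expanding (5.3) into monomials gives a form $\mathcal F$ of length at most $t$. Let $M$ be a common multiple of the orders of the $\zeta_i$. If the polynomial $\sum_ip_i(X)\zeta_i^n$ is zero, then $u$ vanishes on $n+M\mathbb Z$. Every nonzero isolated zero therefore belongs to $R(\mathcal F)$, and Proposition 5.2 gives the upper bound.

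For the lower bound, take distinct primes $q_1,\dots,q_{t-2}$. Let $M_i:=\prod_{j\ne i}q_j$, and let $\zeta_i$ be a primitive $q_i$th root of unity. The sequence
$$
u(n):=n-\sum_{i=1}^{t-2}M_i\,\frac{\zeta_i^n-1}{\zeta_i^{M_i}-1}
$$
has order $t$. Its zero set is finite, since $u(n)-n$ is bounded. At $n=\sum_i\epsilon_iM_i$ with $\epsilon_i\in\{0,1\}$, the $i$th quotient equals $\epsilon_i$. These $2^{t-2}$ integers are therefore distinct zeros. □

We now return to the interpolation problem.

**Theorem 5.4.** *Consider the measurements (2.2) with a polynomial weight of degree $r\ge1$. Suppose that each node is rational or, more generally, the sum of a rational multiple of $\pi$ and an algebraic number. Then, for every nonzero $\mathbf y$, every dual solution $\mathbf a$ satisfies*
$$
|\mathscr N(\mathbf a)|\le2^{16m+8r+1},
$$
*and the solution set of (2.1) has at most $2^{m(16m+8r+1)}$ vertices.*

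**Proof.** Write $\mathbf a=\sum_jc_j\mathbf a_j$, and let $S:=\{n\in\mathbb N:a_n=1\}$. This set is finite, and
$$
w(n)-\sum_{j=1}^mc_j\cos n\theta_j=0,\qquad n\in S. \tag{5.4}
$$
We show that $|S|\le256^{2m+r}$.

Suppose first that the nodes are rational. Expanding the left side of (5.4) gives a form of length at most $2m+r+1$. When $J$ is the full index set, $P_{n,J}(X)$ differs from $w(X)$ by a constant, so it is not the zero polynomial. Thus $(n,J)$ is a witness for each $n\in S$, and Proposition 5.2 applies.

In the general case, write $\theta_j=\pi q_j+\sum_kn_{jk}\beta_k$, where $q_j\in\mathbb Q$, $n_{jk}\in\mathbb Z$, and the $\beta_k$ are real algebraic numbers that are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $z_k:=e^{\mathrm i\beta_k}$ are algebraically independent over $\overline{\mathbb Q}$.

Consider the matrix with rows indexed by $n\in S$ and columns
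$$
1,\ n,\ \dots,\ n^{r-1},\ \cos n\theta_1,\ \dots,\ \cos n\theta_m.
$$
Its entries are Laurent polynomials in the $z_k$ with algebraic coefficients. Let $\rho$ be its rank. By (5.4), adjoining the column $n^r$ does not increase the rank. By algebraic independence, all minors of order $\rho+1$ of the enlarged matrix vanish identically as Laurent polynomials.

Some minor of order $\rho$ of the original matrix is a nonzero Laurent polynomial, so it is nonzero at some tuple of roots of unity. After this tuple is substituted for $(z_k)$, the column $n^r$ is still a linear combination of the others. Hence $S$ satisfies an equation like (5.4), with rational multiples of $\pi$ as angles and a monic polynomial of degree $r$ in place of $w$. The argument for rational nodes applies to this equation.

The same bound holds for $-\mathbf a$, so $N:=|\mathscr N(\mathbf a)|\le2\cdot256^{2m+r}$. Finally, a vertex is determined by a nonempty subset of $\mathscr N(\mathbf a)$ with at most $m$ elements, and there are at most $N^m$ such subsets. □

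Let $N_m$ be the largest size of the extremal index set of a dual solution, over all choices of $m$ rational nodes, weights $n+b$ with $b\ge0$, and nonzero data. Let $E_m$ be the largest number of vertices of the solution set over the same choices. Theorems 3.2 and 5.4 together give our main conclusion.

**Theorem 5.5.** *For every $m\ge2$,*
$$
2^{m-1}\le N_m\le2^{16m+9},\qquad \frac{2^{(m-1)(m-2)/2}}{(m-1)!}\le E_m\le2^{m(16m+9)}.
$$
*In particular, $N_m=2^{\Theta(m)}$ and $E_m=2^{\Theta(m^2)}$.*

**Remark 5.6.** We have not determined the bases of these exponentials. The lower bounds use a shift $b$ that grows with $m$, and we do not know whether they hold for (2.2) with the fixed weight $w(n)=n$. We also do not know whether $N\le2^{O(m)}$ holds for arbitrary real nodes.

## 6. Example

We close by writing out the construction of Sec. 3 for $m=4$.

Take $(p_1,p_2,p_3)=(5,7,8)$, for which the sum in (3.1) is $131/280$. Then
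$$
M=280,\qquad (M_1,M_2,M_3)=(56,40,35),\qquad (h_1,h_2,h_3)=(1,3,3),\qquad b=700.
$$
The measurements are $(\cos(n\theta_j)/(n+700))_{n\ge1}$, where
$$
(\theta_1,\theta_2,\theta_3,\theta_4)=\Big(\frac{2\pi}5,\ \frac{6\pi}7,\ \frac{3\pi}4,\ 0\Big).
$$
Choosing $y_4=1$ and $\tau=(\frac12,\frac12,\frac12)$ in (3.4) gives the data
$$
\mathbf y=\Big(\cos^2\frac\pi5,\ \cos^2\frac\pi7,\ -\cos^2\frac\pi8,\ 1\Big).
$$

By (3.5), the dual solution is
$$
a'_n=\frac1{n+700}\left(840-56\,\frac{1-\cos\frac{2\pi n}5}{1-\cos\frac{2\pi}5}-40\,\frac{1-\cos\frac{6\pi n}7}{1-\cos\frac{2\pi}7}-35\,\frac{1+\cos\frac{3\pi n}4}{1-\cos\frac\pi4}\right).
$$
Its extremal indices are obtained by subtracting the subset sums of $\{56,40,35\}$ from $140$:
$$
\mathscr N(\mathbf a')=\{9,\ 44,\ 49,\ 65,\ 84,\ 100,\ 105,\ 140\}.
$$

The reduced system has four equations and eight unknowns, and the minimum norm interpolants form a polytope of dimension four. With $\mathbf e_n$ denoting the $n$th unit vector, two of them are
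$$
\frac12\big(709\,\mathbf e_9+840\,\mathbf e_{140}\big)\qquad\text{and}\qquad\frac18\sum_{n\in\mathscr N(\mathbf a')}(n+700)\,\mathbf e_n.
$$
Both have norm $1549/2$. By Theorem 3.2, the eight extremal indices and the dimension of the solution set are unchanged under every sufficiently small perturbation of the data.
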